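\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\toD}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\toP}{\overset{\mathcal{P}}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Exact Tail Conditions and New Limit Laws for the Complete Measure of Multivariate Mutual Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin and Matteson derived the null limit of their complete measure of mutual dependence when every component has a finite mean. We prove that this limit holds if and only if the second largest of the component norms has a finite mean. In particular, moments of order $1/2$ suffice. We then determine exactly when the statistic, under any centering and scaling, has a non-degenerate null limit with finite variance. This happens if and only if $\int_0^b rG(r)^2\,dr$ is slowly varying, where $G$ is the tail of the second largest norm. The limit is a centered weighted sum of chi-square variables if the integral is bounded, and normal otherwise. We also give the exact condition for the strong law under independence, and find the null limit for power tails of every common index.
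\end{abstract}

{\bf Key words:}\quad {\small characteristic functions; domain of attraction; heavy tails; mutual independence; V-statistics}

\section{Introduction}

Consider a random vector $X=(X_1,\dots,X_d)$ made of $d\ge2$ components $X_j\in\R^{p_j}$, none of them almost surely constant, and an i.i.d.\ sample $\mathbf X=\{X^1,\dots,X^n\}$ from its law $F_X$. The problem is to decide between
\[
H_0: F_X \textrm{ is the product of its } d \textrm{ marginals},\qquad H_A: \textrm{it is not}.
\]
A common approach integrates the squared difference between the joint empirical characteristic function and the product of the marginal ones. The weight functions that lead to Euclidean distances are singular at the origin, and so the asymptotic theory comes with moment conditions.

For two components and a product weight: Sz\'ekely et al.\ (2007) obtained the null limit of distance covariance under finite first moments. Its mean is $\E|X_1-X_1'|\,\E|X_2-X_2'|$, where $X'$ is an independent copy of $X$, so both moments enter the limit. Janson (2021) found minimal moment conditions for several definitions of distance covariance, and proved strong consistency in metric spaces under first moments. Edelmann (2026) treated the null limit for general distances of negative type, also under first moments.

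For several components and product weights or kernels: B\"ottcher et al.\ (2019) and Chakraborty and Zhang (2019) introduced distance multivariance and joint distance covariance, whose Euclidean versions assume at least first moments. Bounded kernels, as in Pfister et al.\ (2018), avoid moment conditions. They give different statistics, which require a choice of scale.

For a single Euclidean weight on the whole space: Bakirov et al.\ (2006) considered two components. Jin and Matteson (2017) defined the complete measure $\Q$ for any $d$, with empirical versions $\Q_n$ and $\Q_n^\star$, and proved strong consistency and weak convergence under $\E|X|<\infty$. Theirs is the work closest to this paper. We know of no weaker condition for these statistics in the literature, and of no limit theorem for them when $\E|X|=\infty$.

We show that $\Q_n$ is governed by the second largest of $|X_1|,\dots,|X_d|$. This gives a necessary and sufficient condition for the null limit in Theorem 3 of Jin and Matteson (2017). It covers Cauchy components, and it allows one arbitrary component if the others have finite means. Our main result, Theorem \ref{doa}, goes past that threshold. Without any regularity assumption, it identifies all null distributions for which $\Q_n$ has a limit law with finite variance, and it identifies the limits.

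Several ideas come from earlier work. Sejdinovic et al.\ (2013) noted that the Hilbert space embedding behind energy distance needs only half a moment. Janson (2021, Lemma 3.2) bounded alternating sums of four distances by minima of norms, in the spirit of our Lemma \ref{env}. The use of random signs to prove necessity follows Gin\'e and Zinn (1994). The martingale proof of normality follows Hall (1984) and de Jong (1987), and the Poisson limits use standard point process arguments (Dabrowski et al., 2002; Resnick, 2007). A comparable succession of limit types is known for $\mathcal L_2$ functionals of the quantile process (del Barrio et al., 2005).

Section \ref{back} recalls the complete measure. Section \ref{exact} gives the exact moment conditions, and section \ref{beyond} gives the limit laws beyond them. Examples follow in section \ref{ex}, and section \ref{con} concludes. The proofs are in the appendix.

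We use the following notation. The total dimension is $p=\sum_jp_j$, and $d,p_1,\dots,p_d$ are fixed. For $x\in\R^p$, $x_{-j}$ is $x$ without its $j$-th component, and $t\cdot x$ is the Euclidean inner product. The characteristic function of $X_j$ is $\phi_j$. The vector $\tX$ has independent components with the same marginals as $X$. Sums over $S$ run over subsets of $\{1,\dots,d\}$, and $Pf=\int f\,dP$. Positive constants $c,C$ may depend on $F_X$ and the dimensions, and may change from line to line.

Given the sample, $P_n$ is its empirical measure and $\tP_n$ is the product of the $d$ marginals of $P_n$. The empirical measure of $Y^k=(X_1^k,X_2^{k+1},\dots,X_d^{k+d-1})$, $k=1,\dots,n$, with upper indices read modulo $n$, is $P_n^\star$. These three measures have the same marginals.

\section{Complete Measure of Mutual Dependence}\label{back}

Let $w_1(t)=(K_p|t|^{p+1})^{-1}$, where $K_p$ is the constant for which
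\begin{equation}\label{levy}
\int_{\R^p}(1-\cos t\cdot x)\,w_1(t)\,dt=|x|,
\end{equation}
and let $\|\cdot\|$ be the norm of $\mathcal L_2(w_1)$. Put
\[
\xi(t)=\E e^{it\cdot X}-\E e^{it\cdot\tX},\qquad
\xi_n(t)=(P_n-\tP_n)e^{it\cdot x},\qquad
\xi_n^\star(t)=(P_n-P_n^\star)e^{it\cdot x}.
\]
The complete measure, its empirical version and its simplified empirical version are
\[
\Q=\|\xi\|^2,\qquad \Q_n=\|\xi_n\|^2,\qquad \Q_n^\star=\|\xi_n^\star\|^2.
\]
The last two are always finite. The first lies in $[0,\infty]$ and vanishes exactly under $H_0$.

Let $\zeta$ be the centered complex Gaussian process with $\zeta(-t)=\overline{\zeta(t)}$ and covariance
\[
R(t,t')=\prod_j\phi_j(t_j-t_j')+(d-1)\prod_j\phi_j(t_j)\overline{\phi_j(t_j')}
-\sum_j\phi_j(t_j-t_j')\prod_{l\ne j}\phi_l(t_l)\overline{\phi_l(t_l')}.
\]
Theorems 2 and 3 of Jin and Matteson (2017) assume $\E|X|<\infty$ and state the following. (i) Both $\Q_n$ and $\Q_n^\star$ converge to $\Q$ almost surely. (ii) Under $H_0$, $n\Q_n\toD\|\zeta\|^2$ and $n\Q_n^\star\toD2\|\zeta\|^2$. (iii) Under $H_A$, both $n\Q_n$ and $n\Q_n^\star$ tend to infinity almost surely.

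\section{Second Largest Norm and Exact Moment Conditions}\label{exact}

A function of a single component has the same integral under $P_n$, $\tP_n$ and $P_n^\star$. We may therefore remove all such terms from $e^{it\cdot x}$.

\begin{definition}
For $x\in\R^p$, let $M(x)=\max_{j<l}\min(|x_j|,|x_l|)$ be the second largest component norm, and let
\[
\Psi_x(t)=e^{it\cdot x}-1-\sum_{j=1}^d(e^{it_j\cdot x_j}-1).
\]
Write $M=M(\tX)$, $G(r)=\Pb(M>r)$ and $q_j(r)=\Pb(|X_j|>r)$.
\end{definition}

\begin{lemma}\label{env}
We have $\xi=\E\Psi_X-\E\Psi_{\tX}$, $\xi_n=(P_n-\tP_n)\Psi$ and $\xi_n^\star=(P_n-P_n^\star)\Psi$. Moreover,
\[
|\Psi_x(t)|\le3^d\min(1,|t|M(x)),\qquad \|\Psi_x\|^2\le CM(x),
\]
and $x\mapsto\Psi_x$ is continuous into $\mathcal L_2(w_1)$.
\end{lemma}

Conditions on $M$ are easy to check, because
\begin{equation}\label{Gq}
\max_{j<l}q_j(r)q_l(r)\le G(r)\le\sum_{j<l}q_j(r)q_l(r).
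\end{equation}
Since $\min(a,b)\le\sqrt{ab}$, we have $\E M^s<\infty$ whenever $\E|X|^{s/2}<\infty$. The same holds whenever $d-1$ components have finite moments of order $s$.

Let $\Q_n^\pi$ denote $\Q_n$ computed after applying independent uniform permutations to the $d$ marginal samples.

\begin{theorem}\label{strong}
(i) If $\E M(X)^{1/2}<\infty$ and $\E M^{1/2}<\infty$, then $\Q<\infty$, and $\Q_n\to\Q$ and $\Q_n^\star\to\Q$ almost surely.

(ii) Under $H_0$, if $\E M^{1/2}=\infty$, then $\limsup_n\Q_n=\infty$ almost surely.

(iii) If $\E M^{1/2}<\infty$, then $\Q_n^\pi\toP0$ under either hypothesis.
\end{theorem}

Thus $\E M^{1/2}<\infty$ is necessary and sufficient for the strong law of $\Q_n$ under $H_0$. The exact condition for weak convergence is the following.

\begin{theorem}\label{weak}
(i) Under $H_0$, if $\E M<\infty$, then $\E\|\zeta\|^2<\infty$ and
\[
n\Q_n\toD\|\zeta\|^2\qquad\textrm{and}\qquad n\Q_n^\star\toD2\|\zeta\|^2.
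\]

(ii) Under $H_0$, if $\E M=\infty$, then $n\Q_n\toP\infty$ and $n\Q_n^\star\toP\infty$.

(iii) Under $H_A$, with no moment condition, $\liminf_n\Q_n\ge\Q>0$ and $\liminf_n\Q_n^\star\ge\Q$ almost surely. In particular $n\Q_n$ and $n\Q_n^\star$ tend to infinity almost surely.
\end{theorem}

By Theorems \ref{strong}(iii) and \ref{weak}(iii), $\Pb(\Q_n^\pi\ge\Q_n)\to0$ under $H_A$ if $\E M^{1/2}<\infty$. Hence the permutation test is consistent against every alternative with $\E|X|^{1/4}<\infty$.

\section{Limit Laws Beyond the Moment Condition}\label{beyond}

When $\E M=\infty$, the statistic $n\Q_n$ diverges under $H_0$, but it may still converge after centering and scaling. The normalizing constants come from cutting off the low frequencies.

\begin{definition}
For $b>0$, let $\Gamma_b$ be the integral operator with kernel $R$ on $\mathcal L_2(\{|t|\ge1/b\},w_1)$, and let
\[
\tau_b=\mathrm{tr}\,\Gamma_b,\qquad \sigma_b^2=\mathrm{tr}\,\Gamma_b^2,\qquad V(b)=\int_0^brG(r)^2\,dr.
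\]
\end{definition}

\begin{lemma}\label{cov}
For all $b>0$,
\[
c\,\E\min(M,b)-C\le\tau_b\le C\,\E\min(M,b),\qquad cV(b)-C\le\sigma_b^2\le CV(b),
\]
and $\|\Gamma_b\|_{\mathrm{op}}\le C\sup_{r\le b}rG(r)$.
\end{lemma}

The function $V$ is positive and non-decreasing. It is slowly varying when $V(2b)/V(b)\to1$ as $b\to\infty$, which includes the case $V(\infty)<\infty$. If it is slowly varying, the equation $b_n=n\sqrt{V(b_n)}$ has a solution $b_n\ge1$ for all large $n$ by continuity, and we fix one.

\begin{theorem}\label{doa}
Under $H_0$, the following are equivalent.

(a) For some constants $a_n>0$ and $c_n$, the sequence $(n\Q_n-c_n)/a_n$ converges in distribution to a non-degenerate law with finite variance.

(b) $V$ is slowly varying.

\noindent If $V(\infty)<\infty$, then $R$ is the kernel of a non-zero Hilbert--Schmidt operator on $\mathcal L_2(w_1)$. With its eigenvalues $\lambda_m$ and i.i.d.\ standard normal $Z_m$,
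\begin{equation}\label{chaos}
n\Q_n-\tau_{b_n}\toD\sum_m\lambda_m(Z_m^2-1).
\end{equation}
If $V$ is slowly varying and $V(\infty)=\infty$, then
\begin{equation}\label{normal}
\frac{n\Q_n-\tau_{b_n}}{\sqrt2\,\sigma_{b_n}}\toD\mathcal N(0,1).
\end{equation}
Finally, $n\Q_n-c_n$ is tight for some constants $c_n$ if and only if $V(\infty)<\infty$.
\end{theorem}

By convergence of types, $\Q_n$ is asymptotically normal under $H_0$ if and only if $V$ is slowly varying and unbounded. The difficult implication is from (a) to (b). Nothing is assumed there about $a_n$, $c_n$ or the tails, and for very heavy tails $\tP_n$ contributes more to $\xi_n$ than $P_n$ does.

The next theorem displays this effect. Say that the components have \emph{power tails of index $\alpha$} if, for each $j$, there is a non-zero measure $\nu_j$ on $\R^{p_j}\setminus\{0\}$ such that, for every $\epsilon>0$,
\[
r^\alpha\,\Pb(X_j/r\in\cdot)\to\nu_j\quad\textrm{weakly as finite measures on }\{|x_j|>\epsilon\},\qquad r\to\infty.
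\]
Theorem \ref{weak} covers $\alpha>1/2$ and Theorem \ref{doa} covers $\alpha=1/2$. For smaller $\alpha$, let $\nu=\sum_{j<l}\nu_j\otimes\nu_l$, where each term is placed in $\R^p$ by setting the other components to zero. Let $N,N_1,\dots,N_d$ be independent Poisson processes with intensities $\nu,\nu_1,\dots,\nu_d$, and put
\[
\psi_j(t)=\int(e^{it_j\cdot y}-1)\,\nu_j(dy),\qquad \Lambda_j(t)=\int(e^{it_j\cdot y}-1)\,N_j(dy).
\]
Let $\mu$ be surface measure on the unit sphere of $\R^p$, divided by $K_p$.

\begin{theorem}\label{power}
Assume $H_0$ and power tails of index $\alpha$.

(i) If $1/4<\alpha<1/2$, then
\[
n^{2-1/(2\alpha)}\Q_n\toD\Big\|\int\Psi_x\,(N-\nu)(dx)\Big\|^2,
\]
where the integral is the limit in probability of the integrals over $\{\epsilon<M(x)\le1/\epsilon\}$.

(ii) If $\alpha=1/4$, then
\[
\Q_n/\log n\toP2\int\Big|\sum_{j<l}\psi_j\psi_l\Big|^2d\mu\in(0,\infty).
\]

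(iii) If $0<\alpha<1/4$, then
\[
n^{4-1/\alpha}\Q_n\toD\Big\|\sum_{j<l}\Lambda_j\Lambda_l\Big\|^2.
\]
The limits in (i) and (iii) are finite and non-degenerate.
\end{theorem}

\section{Illustrative Examples}\label{ex}

We assume $H_0$ and write $\asymp$ for equality up to bounded factors at infinity.

\begin{example}[unequal tails]
Let $q_j(r)\asymp r^{-\alpha_j}$ with $0<\alpha_1\le\dots\le\alpha_d$, so that $G(r)\asymp r^{-\alpha_1-\alpha_2}$ by (\ref{Gq}). The earlier condition $\E|X|<\infty$ reads $\alpha_1>1$, whereas $n\Q_n\toD\|\zeta\|^2<\infty$ exactly when $\alpha_1+\alpha_2>1$. If $\alpha_1+\alpha_2=1$, the limit is normal, with centering of order $\log n$ and scale of order $\sqrt{\log n}$. If $\alpha_1+\alpha_2<1$, no normalization gives a non-degenerate limit with finite variance.
\end{example}

\begin{example}[critical tails]
Let $q_j(r)\asymp r^{-1/2}(\log r)^{-\kappa}$ for all $j$. Theorem \ref{weak}(i) applies for $\kappa>1/2$. For $1/4<\kappa\le1/2$, (\ref{chaos}) holds with divergent centering. For $\kappa\le1/4$, (\ref{normal}) holds.
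\end{example}

\begin{example}[stable components]
Stable laws of index $\alpha\in(0,2)$ have power tails. Every index is covered, as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
index & order of $\Q_n$ & limit\\ \hline
$\alpha>1/2$ & $n^{-1}$ & weighted chi-square\\ \hline
$\alpha=1/2$ & $n^{-1}\log n$ & normal fluctuations\\ \hline
$1/4<\alpha<1/2$ & $n^{1/(2\alpha)-2}$ & quadratic in $N$\\ \hline
$\alpha=1/4$ & $\log n$ & constant\\ \hline
$\alpha<1/4$ & $n^{1/\alpha-4}$ & quartic in $N_1,\dots,N_d$\\ \hline
\end{tabular}
\end{center}
\end{example}

\section{Conclusion}\label{con}

Under independence, the tail of the second largest component norm decides whether $\Q_n$ obeys the strong law, whether it has its classical limit, and whether it has any limit with finite variance. Each of the three conditions is necessary and sufficient, and each is strictly weaker than $\E|X|<\infty$.

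The normalizing constants depend on $F_X$, so permutation remains the practical way to calibrate the test. Theorems \ref{doa} and \ref{power} concern $\Q_n$ only. We do not treat growing $d$, or the asymmetric and symmetric measures of Jin and Matteson (2017).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakirov, N. K., Rizzo, M. L. and Sz\'ekely, G. J. (2006). A multivariate nonparametric test of independence. \emph{J. Multivariate Anal.} 97, 1742--1756.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

B\"ottcher, B., Keller-Ressel, M. and Schilling, R. L. (2019). Distance multivariance: new dependence measures for random vectors. \emph{Ann. Statist.} 47, 2757--2789.

Chakraborty, S. and Zhang, X. (2019). Distance metrics for measuring joint dependence with application to causal inference. \emph{J. Amer. Statist. Assoc.} 114, 1638--1650.

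Dabrowski, A. R., Dehling, H. G., Mikosch, T. and Sharipov, O. (2002). Poisson limits for U-statistics. \emph{Stochastic Process. Appl.} 99, 137--157.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

del Barrio, E., Gin\'e, E. and Utzet, F. (2005). Asymptotics for $L_2$ functionals of the empirical quantile process, with applications to tests of fit based on weighted Wasserstein distances. \emph{Bernoulli} 11, 131--189.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Gin\'e, E. and Zinn, J. (1994). A remark on convergence in distribution of U-statistics. \emph{Ann. Probab.} 22, 117--125.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

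Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.} 15, 773--780.

Janson, S. (2021). On distance covariance in metric and Hilbert spaces. \emph{ALEA} 18. arXiv:1910.13358.

Jin, Z. and Matteson, D. S. (2017). Generalizing distance covariance to measure and test multivariate mutual dependence. arXiv:1709.02532.

Pfister, N., B\"uhlmann, P., Sch\"olkopf, B. and Peters, J. (2018). Kernel-based tests for joint independence. \emph{J. R. Stat. Soc. B} 80, 5--31.

Resnick, S. I. (2007). \emph{Heavy-Tail Phenomena}. Springer.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2263--2291.

Serfling, R. J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley.

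Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.

}

\section*{Appendix}

We prove Lemmas \ref{env} and \ref{cov}, then three auxiliary lemmas, and then Theorems \ref{strong}--\ref{power}.

Write $t=\theta/r$ with $|\theta|=1$ and $r>0$. Then $w_1(t)\,dt=dr\,\mu(d\theta)$, and $\mu$ is finite. The subscripts ${\le b}$ and ${>b}$ restrict a norm or inner product to $r\le b$ and $r>b$. Functions with $f(-t)=\overline{f(t)}$ form a real Hilbert subspace of $\mathcal L_2(w_1)$, in which we work. For $m_r(y)=\min(1,y/r)$,
\begin{equation}\label{mint}
\int_0^bm_r(y)^2\,dr\le\min(2y,b),\qquad \int_b^\infty m_r(y)^2\,dr\le\min(2y,y^2/b).
\end{equation}

Under $H_0$, define
\begin{align}
L_x&=\Psi_x-\sum_j\E(\Psi_X\mid X_j=x_j)+(d-1)\E\Psi_X\label{L1}\\
&=\sum_{|S|\ge2}\ \prod_{j\in S}(e^{it_j\cdot x_j}-\phi_j(t_j))\prod_{j\notin S}\phi_j(t_j).\label{L2}
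\end{align}
Both lines are the part of order at least two in the Hoeffding decomposition of $e^{it\cdot x}$ with respect to the components. The terms of (\ref{L2}) are orthogonal. It follows that $\E(L_X\mid X_j)=0$ and $\E L_X(t)\overline{L_X(t')}=R(t,t')$, so $\Gamma_b$ is the covariance operator of $L_X$ on $r\le b$.

The difference $L-\Psi$ is a sum of functions of single components. Applying $\tP_n$ to the term $S$ in (\ref{L2}) multiplies its variance by $n^{-|S|}$ and preserves orthogonality. Hence
\begin{equation}\label{lin}
\xi_n=P_nL-\tP_nL,\qquad \E|P_nL(t)|^2=\frac{R(t,t)}n,\qquad \E|\tP_nL(t)|^2\le\frac{R(t,t)}{n^2}.
\end{equation}
Also, $\tP_n$ is the average of the $n^d$ empirical measures obtained by cyclically shifting each marginal sample. Under $H_0$ each has the law of $P_n$. Thus, for $f$ with values in a Hilbert space,
\begin{equation}\label{avg}
n\,\E\|(P_n-\tP_n)f\|^2\le4\E\|f(X)\|^2,\qquad \E\|(P_n-\tP_n)f\|\le2\E\|f(X)\|.
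\end{equation}

Finally, let $\ell(r)=rG(r)$, so that $V(b)=\int_0^b\ell(r)^2\,dr/r$. Since $G$ is non-increasing,
\begin{equation}\label{ellV}
\tfrac38\ell(r)^2\le V(r)-V(r/2),\qquad\textrm{and so}\qquad \ell\le2\sqrt V.
\end{equation}
Together with $r(\log V)'=\ell^2/V$, this shows that $V$ is slowly varying if and only if $\ell^2=o(V)$.

\section*{Lemma \ref{env}}

\begin{proof}
The three identities hold because the measures involved have equal marginals. Expanding $\prod_j\{1+(e^{it_j\cdot x_j}-1)\}$ gives
\begin{equation}\label{Psi}
\Psi_x(t)=\sum_{|S|\ge2}\prod_{j\in S}(e^{it_j\cdot x_j}-1).
\end{equation}
Each $S$ contains an index with $|x_j|\le M(x)$. Its factor has modulus at most $2m_r(M(x))$, and the others have modulus at most $2$. Summing over $S$ proves the pointwise bound. The norm bound follows from (\ref{mint}), and continuity follows by dominated convergence.
\end{proof}

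\section*{Lemma \ref{cov}}

\begin{proof}
The statement involves only the marginals, so we may assume $H_0$.

\noindent(i) Upper bounds.

The bound on $\tau_b$ follows from $R(t,t)\le\E|\Psi_X(t)|^2$ and (\ref{mint}). Let $W(r)=\E m_r(M)^{5/4}$. Integration by parts gives
\begin{equation}\label{W}
rW(r)=\frac54\int_0^1\ell(ru)u^{-3/4}\,du.
\end{equation}
Hence $\sup_{r\le b}rW(r)\le5\sup_{r\le b}\ell(r)$, and Minkowski's inequality gives $\int_0^brW(r)^2\,dr\le25V(b)$.

By (\ref{L1}), $R(t,t')$ is a fixed linear combination of terms $\E\Psi_U(t)\overline{\Psi_{U'}(t')}$ in which $U$ and $U'$ each have law $F_X$. For $r\le r'$ we have $m_r\le m_r^{1/4}\le(r'/r)^{1/4}m_{r'}^{1/4}$. Lemma \ref{env} and H\"older's inequality with exponents $5$ and $5/4$ now yield
\begin{equation}\label{Rbound}
|R(\theta/r,\theta'/r')|\le C(r'/r)^{1/4}W(r'),\qquad r\le r'.
\end{equation}
Therefore
\[
\sigma_b^2\le C\int_0^bW(r')^2\int_0^{r'}(r'/r)^{1/2}\,dr\,dr'\le CV(b).
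\]
For $r,r'\le b$, (\ref{Rbound}) also gives $\sqrt{rr'}\,|R|\le C\min(r/r',r'/r)^{1/4}\sup_{s\le b}\ell(s)$. Schur's test with the function $r^{-1/2}$ proves the bound on $\|\Gamma_b\|_{\mathrm{op}}$.

\noindent(ii) Lower bounds.

Let $\kappa_j$ be the uniform density on $\{1<|t_j|<2\}$ and $\chi_j$ its characteristic function. Then $\chi_j$ is real and continuous, $\chi_j(0)=1$, and there is $A$ with $\chi_j(y)\le1/4$ for all $|y|>A$ and all $j$. Set
\[
f_s(t)=c_0\,s^{p+1/2}\,w_1(t)^{-1}\prod_j\kappa_j(st_j).
\]
By scaling, $c_0$ can be chosen so that $\|f_s\|=1$ for all $s$. The function $f_s$ vanishes on $r>s$. Distinct dyadic values of $s$ give disjoint supports.

Put $U_j=\chi_j(X_j/s)$. For $s$ at least some $s_0$, we have $\E U_j\ge1/2$ and $\Pb(U_j\ge3/4)\ge1/2$. Comparing two independent copies then gives $\Var\,U_j\ge q_j(As)/8$. By (\ref{L2}),
\[
\ip{L_X}{f_s}=c_0\sqrt s\sum_{|S|\ge2}\prod_{j\in S}(U_j-\E U_j)\prod_{j\notin S}\E U_j.
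\]
These terms are orthogonal. Keeping those with $|S|=2$ and using (\ref{Gq}), we get $\ip{\Gamma_bf_s}{f_s}\ge c\,sG(As)$ for $s_0\le s\le b$. Summing over dyadic $s\in[s_0,b]$ gives $\tau_b\ge c\sum sG(As)$ and $\sigma_b^2\ge c\sum s^2G(As)^2$. Since $G$ is non-increasing, these are at least $c\int_0^bG-C$ and $cV(b)-C$, respectively.
\end{proof}

\section*{Auxiliary Lemmas}

Write $L_k=L_{X^k}$, and define
\[
T_{n,b}=\frac1n\sum_{k\ne k'}\ip{L_k}{L_{k'}}_{\le b},\qquad
\bar\ell(b)=\sup_{r>0}\ell(r)\min\{(r/b)^{1/8},(b/r)^{2/5}\}.
\]

\begin{lemma}\label{approx}
Under $H_0$, let $b>0$, $v=b/n$ and $\Delta=n\Q_n-\tau_b-T_{n,b}$. Then $\E T_{n,b}^2\le2\sigma_b^2$, $\E\|L_X\|_{\le b}^4\le Cb\bar\ell(b)$, and
\[
(\E|\Delta|^{1/2})^2\le C\Big\{\frac{\tau_b}{\sqrt n}+\sqrt{v\bar\ell(b)}+\bar\ell(b)+\frac{\bar\ell(b)^2}v\Big\}.
\]
\end{lemma}

\begin{proof}
The $L_k$ are independent and centered, so $\E T_{n,b}^2=2(1-1/n)\sigma_b^2$. By (\ref{W}), $bW(b)\le10\bar\ell(b)$. Then (\ref{L1}), Jensen's inequality and (\ref{mint}) give
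\[
\E\|L_X\|_{\le b}^4\le C\,\E\min(M,b)^2\le Cb^2W(b)\le Cb\bar\ell(b).
\]

On $r\le b$, (\ref{lin}) and the Cauchy--Schwarz inequality give
\[
\E\big|n\|\xi_n\|_{\le b}^2-n\|P_nL\|_{\le b}^2\big|\le3\tau_b/\sqrt n.
\]
Moreover $n\|P_nL\|_{\le b}^2-T_{n,b}=n^{-1}\sum_k\|L_k\|_{\le b}^2$ has mean $\tau_b$ and variance at most $Cv\bar\ell(b)$.

On $r>b$, split $\Psi_x$ into $\Psi_x'=\Psi_x\one\{M(x)\le b\}$ and $\Psi_x''=\Psi_x-\Psi_x'$. By (\ref{avg}) and (\ref{mint}),
\begin{align*}
n\,\E\|(P_n-\tP_n)\Psi'\|_{>b}^2&\le Cb^{-1}\E\min(M,b)^2\le C\bar\ell(b),\\
\sqrt n\,\E\|(P_n-\tP_n)\Psi''\|&\le C\sqrt n\,\E M^{1/2}\one\{M>b\}\\
&=C\sqrt n\Big\{\frac{\ell(b)}{\sqrt b}+\frac12\int_b^\infty\frac{\ell(r)}{r^{3/2}}\,dr\Big\}\le\frac{C\bar\ell(b)}{\sqrt v}.
\end{align*}
Combine the four bounds, using subadditivity of the square root and Jensen's inequality.
\end{proof}

\begin{lemma}\label{jump}
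Under $H_0$, there are $c,r_0>0$ such that for all $n\ge4$, $r\ge r_0$ and $y\in\R$,
\[
\Pb(|n^2\Q_n-y|\ge cr)\ge c\min(1,nG(r))^2.
\]
\end{lemma}

\begin{proof}
(i) Random swaps. For a component $j$, define
\[
D(x,x')=\tfrac12(e^{it_j\cdot x_j}-e^{it_j\cdot x_j'})(e^{it_{-j}\cdot x_{-j}}-e^{it_{-j}\cdot x_{-j}'}),\qquad D_k=D(X^{2k-1},X^{2k}).
\]
Take independent random signs $\varepsilon_k$, $k\le n/2$, and exchange $X_j^{2k-1}$ with $X_j^{2k}$ when $\varepsilon_k=-1$. This preserves $\tP_n$ and the law of the sample, and each exchange subtracts $2D_k$ from $n\xi_n$. With $B=n\xi_n-\sum_kD_k$, it follows that
\begin{equation}\label{swap}
n^2\Q_n\overset{\mathcal D}{=}g(\varepsilon):=\Big\|B+\sum_k\varepsilon_kD_k\Big\|^2.
\end{equation}
For $k<k'$, the average of $(g(\varepsilon)-y)\varepsilon_k\varepsilon_{k'}$ over these two signs is $2\ip{D_k}{D_{k'}}$. So, given the sample, $|g(\varepsilon)-y|\ge2\max_{k<k'}|\ip{D_k}{D_{k'}}|$ with probability at least $1/4$.

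(ii) Inner products. Let $\rho,\rho'$ be finitely supported signed measures of total mass zero. By (\ref{levy}) and $2\sqrt\pi\,|x|=\int_0^\infty(1-e^{-s|x|^2})s^{-3/2}\,ds$, their Fourier transforms satisfy
\begin{equation}\label{gauss}
\ip{\hat\rho}{\hat\rho'}=-\iint|x-z|\,d\rho\,d\rho'=\frac1{2\sqrt\pi}\int_0^\infty\iint e^{-s|x-z|^2}d\rho\,d\rho'\,\frac{ds}{s^{3/2}}.
\end{equation}
For $\hat\rho=2D(x,0)$ and $\hat\rho'=2D(z,0)$, the inner double integral is $k_s(x_j,z_j)k_s(x_{-j},z_{-j})$, where
\[
k_s(u,u')=1-e^{-s|u|^2}-e^{-s|u'|^2}+e^{-s|u-u'|^2}.
\]
If $u\cdot u'\ge0$, then $k_s(u,u')\ge(1-e^{-s|u|^2})(1-e^{-s|u'|^2})$. Thus, for $x,z$ in the same closed orthant,
\begin{equation}\label{pos}
\ip{D(x,0)}{D(z,0)}\ge c\min(|x_j|,|x_{-j}|,|z_j|,|z_{-j}|).
\end{equation}
By the middle expression in (\ref{gauss}), replacing the two zeros by vectors of norm at most $A$ changes the inner product by at most $8A$.

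(iii) Two large observations. Fix $A$ with $\Pb(|X|\le A)\ge1/2$. For each $r$, there are a component $j$ and an orthant $O$ such that the set $E=\{x\in O:|x_j|>r,\ |x_{-j}|>r\}$ has probability at least $G(r)/(d2^p)$. Use this $j$. Call $k$ good if $X^{2k-1}\in E$ and $|X^{2k}|\le A$. For $r$ at least some $r_0$, part (ii) gives
\begin{equation}\label{good}
\Pb(k\textrm{ is good})\ge cG(r),\qquad \ip{D_k}{D_{k'}}\ge cr\quad\textrm{if } k,k'\textrm{ are good}.
\end{equation}
Each of two disjoint groups of $\lfloor n/4\rfloor$ indices contains a good index with probability at least $c\min(1,nG(r))$, and the groups are independent. Part (i) completes the proof.
\end{proof}

The last lemma bounds the scale of a V-statistic without assuming that its kernel is integrable. It applies Hoeffding's classical count of overlapping index sets to weak limits.

\begin{lemma}\label{growth}
Let $F_n=\sum_{k_1,\dots,k_m\le n}h(X^{k_1},\dots,X^{k_m})$, with $h$ real and measurable. Suppose that $\beta_n>0$ and $(F_n-\gamma_n)/\beta_n\toD Z$, where $0<\Var\,Z<\infty$. Then there are integers $K\ge2$ and $n_0\ge1$ such that $\beta_n=O(n^{m-2/5})$ along $n=n_0K^s$, $s=0,1,\dots$.
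\end{lemma}

\begin{proof}
We may assume $\E Z=0$ and $\E Z^2=1$. Put $u_n=\max_{j\le m}\beta_{jn}$. Fix $J\ge m$ and divide $Jn$ observations into $J$ blocks of size $n$. For a set $B$ of blocks, let $F(B)$ be the statistic computed from their union. For $1\le|B|\le m$, set
\[
H_n(B)=u_n^{-1}\sum_{\emptyset\ne B'\subset B}(-1)^{|B\setminus B'|}\big(F(B')-\gamma_{|B'|n}\big).
\]
By inclusion and exclusion, $u_nH_n(B)$ differs by a non-random number from the sum of $h$ over the tuples that meet exactly the blocks in $B$. So $\sum_BH_n(B)$ differs from $F_{Jn}/u_n$ by a non-random number.

Every subsequence has a further subsequence along which the ratios $\beta_{jn}/u_n$, $j\le m$, converge and the variables $(F(B')-\gamma_{|B'|n})/u_n$, $|B'|\le m$, converge jointly in law. Each limit is distributed as $aZ$ for some $a\in[0,1]$. The resulting limits $\eta_B$ of $H_n(B)$ are therefore centered, with $\E\eta_B^2\le4^m$. They are independent for disjoint sets of blocks. At most $C_mJ^{2m-1}$ pairs of sets intersect, so $\eta=\sum_B\eta_B$ has variance at most $C_mJ^{2m-1}$, where $C_m$ denotes constants depending only on $m$.

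Let primes denote independent copies. Along this subsequence,
\[
(F_{Jn}-F_{Jn}')/u_n\toD\eta-\eta',\qquad (F_{Jn}-F_{Jn}')/\beta_{Jn}\toD Z-Z'.
\]
As $Z-Z'$ is not almost surely zero, $\beta_{Jn}/u_n$ is bounded there, and each of its limit points has square $\Var\,\eta$. Hence $\limsup_n\beta_{Jn}/u_n\le C_mJ^{m-1/2}$ along the full sequence.

Apply this with $J=K,2K,\dots,mK$. For a large fixed $K$, we obtain $u_{Kn}\le K^{m-2/5}u_n$ for all $n$ at least some $n_0$. Iteration proves the lemma.
\end{proof}

\section*{Theorem \ref{strong}}

\begin{proof}
Let $\bar Y^k=(X_1^k,\dots,X_d^{k+d-1})$ be formed from the infinite sample, without reduction modulo $n$. Then $\bar Y^k=Y^k$ for $k\le n-d+1$. Along each residue class modulo $d$, the $\bar Y^k$ are i.i.d.\ copies of $\tX$. Hence, almost surely, $P_n$ converges weakly to $F_X$, and $\tP_n,P_n^\star$ converge weakly to the law of $\tX$. With no moment condition, therefore, almost surely
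\begin{equation}\label{point}
\xi_n(t)\to\xi(t)\quad\textrm{and}\quad\xi_n^\star(t)\to\xi(t)\quad\textrm{for all }t.
\end{equation}

(i) Lemma \ref{env} gives $\|\xi\|\le\E\|\Psi_X\|+\E\|\Psi_{\tX}\|<\infty$. By bounded convergence, (\ref{point}) holds in $\|\cdot\|_{\le b}$ for every $b$.

Let $u_b(y)=\min(2y,y^2/b)^{1/2}$, so that $\|\Psi_x\|_{>b}\le Cu_b(M(x))$. It remains to show that the integrals of $u_b(M(x))$ under $P_n$, $P_n^\star$ and $\tP_n$ vanish almost surely as $n\to\infty$ and then $b\to\infty$. By dominated convergence, $\E u_b(M(X))$ and $\E u_b(M)$ tend to zero as $b\to\infty$. The strong law thus settles $P_n$.

It also settles $P_n^\star$. Indeed, the last $d-1$ terms satisfy $M(Y^k)\le M(\bar Y^k)+\max_{k'<d}|X^{k'}|$, and $M(\bar Y^k)^{1/2}=o(k)$ almost surely.

For $\tP_n$, we have
\begin{equation}\label{tail}
\int u_b(M(x))\,d\tP_n\le\sum_{j<l}\frac1{n^2}\sum_{k\ne k'}u_b\big(\min(|X_j^k|,|X_l^{k'}|)\big)+\frac C{n^2}\sum_kM(X^k)^{1/2}.
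\end{equation}
By the strong law for U-statistics with integrable kernels, the first sum converges to a limit at most $C\,\E u_b(M)$. The last term tends to zero almost surely.

(ii) Suppose that $\sup_n\Q_n<\infty$ with positive probability. By the Hewitt--Savage law it then holds almost surely. It also holds for the sample in which $X_j^{2k-1}$ and $X_j^{2k}$ are exchanged for every $k$. Subtracting the two versions of $2m\xi_{2m}$ gives $\|\sum_{k\le m}D_k\|=O(m)$, and so $\|D_m\|=O(m)$ almost surely. By the second Borel--Cantelli lemma, $\E\|D_1\|<\infty$.

Since $|D(x,x')|=|D(x-x',0)|$, (\ref{pos}) gives
\[
\|D(x,x')\|^2\ge c\min(|x_j-x_j'|,|x_{-j}-x_{-j}'|).
\]
Fixing a suitable $x'$ by Fubini's theorem, we find $\E\min(|X_j|,|X_{-j}|)^{1/2}<\infty$ for every $j$. Hence $\E M^{1/2}<\infty$, a contradiction.

(iii) Let $\xi_n^\pi$ be the permuted version of $\xi_n$, let $\E_\pi$ be expectation given the sample, and put $z_j=|P_ne^{it_j\cdot x_j}|^2$. Each permuted observation has conditional law $\tP_n$. Separating equal and unequal indices gives
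\[
\E_\pi|\xi_n^\pi(t)|^2=\frac{1-\prod_jz_j}n+\frac{n-1}n\Big\{\prod_j\Big(z_j-\frac{1-z_j}{n-1}\Big)-\prod_jz_j\Big\}\le\frac{d+1}n.
\]
So $\|\xi_n^\pi\|_{\le b}\toP0$ for each $b$. Also $\E_\pi\|\xi_n^\pi\|_{>b}$ is at most a constant times the left side of (\ref{tail}). The first sum there is handled as before.

For the last term, $\Pb(M(X)>r)\le\sum_{j<l}\sqrt{q_j(r)q_l(r)}\le C\sqrt{G(r)}=o(r^{-1/4})$. Hence $n\Pb(M(X)^{1/2}>n^2)\to0$ and $n^{-1}\E\min(M(X)^{1/2},n^2)\to0$. That term therefore tends to zero in probability.
\end{proof}

\section*{Theorem \ref{weak}}

\begin{proof}
Assume $H_0$ and fix $b$. The $L_k$ are bounded in $\|\cdot\|_{\le b}$. By (\ref{lin}) and the central limit theorem in Hilbert space, $n\|\xi_n\|_{\le b}^2\toD\|\zeta\|_{\le b}^2$.

Next, $\xi_n^\star=n^{-1}\sum_k(L_{X^k}-L_{Y^k})$. For $n\ge d$, any two of the $2n$ vectors $X^k,Y^k$ share at most one of the variables $X_j^k$. Since $\E(L_X\mid X_j)=0$, the $2n$ terms are uncorrelated. Thus $\sqrt n\,\xi_n^\star$ has covariance operator $2\Gamma_b$ on $r\le b$. This operator is fixed and has finite trace, so the sequence is tight.

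Apart from $d-1$ bounded terms, the summands form a stationary $(d-1)$-dependent sequence. The central limit theorem for such sequences (Hoeffding and Robbins, 1948) applies to every linear functional. Hence $n\|\xi_n^\star\|_{\le b}^2\toD2\|\zeta\|_{\le b}^2$.

(i) By Lemma \ref{cov}, $\E\|\zeta\|^2=\tau_\infty:=\lim_b\tau_b<\infty$. Both $n\E\|\xi_n\|_{>b}^2$ and $n\E\|\xi_n^\star\|_{>b}^2$ are at most $4(\tau_\infty-\tau_b)$. As this bound is uniform in $n$ and tends to zero, we may let $b\to\infty$ (Billingsley, 1999, Theorem 3.2).

(ii) By Lemma \ref{cov}, $\tau_b\to\infty$. For every $b$,
\[
\limsup_n\E e^{-n\Q_n}\le\E e^{-\|\zeta\|_{\le b}^2}=\det(I+2\Gamma_b)^{-1/2}\le(1+2\tau_b)^{-1/2}.
\]
The same bound holds for $\Q_n^\star$. Let $b\to\infty$.

(iii) Apply Fatou's lemma to (\ref{point}).
\end{proof}

\section*{Theorem \ref{doa}}

\begin{proof}
By Lemma \ref{cov} and (\ref{ellV}),
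\begin{equation}\label{tau}
\tau_b\le C\big(1+\sqrt{V(b)}\log b\big),\qquad b\ge1.
\end{equation}

\noindent(i) Reduction to $T_{n,b}$ under (b).

We first show that $\bar\ell(b)=o(\sqrt{V(b)})$. Fix $\epsilon\in(0,1)$. By (\ref{ellV}), the range $r<\epsilon b$ contributes at most $2\epsilon^{1/8}\sqrt{V(b)}$ to the supremum. On $r\ge\epsilon b$ we have $\ell(r)=o(\sqrt{V(r)})$ uniformly. Slow variation also gives $\sqrt{V(r)}\le C\sqrt{V(b)}\max(1,r/b)^{2/5}$ for large $b$. The claim follows.

Take $b=b_n$ and $v=b/n=\sqrt{V(b)}$. Then $v\ge\sqrt{V(1)}$, so $b\to\infty$. Since $V(b)\le b$ eventually, $b\le n^2$. Lemma \ref{approx} and (\ref{tau}) give
\begin{equation}\label{red}
n\Q_n=\tau_b+T_{n,b}+o_P(v).
\end{equation}

\noindent(ii) The limit (\ref{chaos}).

If $V(\infty)<\infty$, Lemma \ref{cov} shows that $R$ is square integrable. It is non-zero, because $R(t,t)\ge\prod_j(1-|\phi_j(t_j)|^2)$, $R$ is continuous, and no component is constant.

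Put $h_b(x,y)=\ip{L_x}{L_y}_{\le b}$. For $b<b'$, $\E(h_{b'}-h_b)(X^1,X^2)^2$ is the integral of $|R|^2$ over $b<r,r'\le b'$. So $h_b$ converges in $\mathcal L_2(F_X\otimes F_X)$ to a symmetric kernel $h$ with $\E h(x,X)=0$ for almost every $x$. Consequently $T_{n,b_n}-n^{-1}\sum_{k\ne k'}h(X^k,X^{k'})\to0$ in mean square.

For a symmetric, square integrable, degenerate kernel, this last sum converges in law to $\sum_m\lambda_m(Z_m^2-1)$, where the $\lambda_m$ are the eigenvalues of $h$ (Serfling, 1980, Section 5.5.2). To identify them, let $(Af)(x)=\ip{L_x}f_{\le b}$. Then $\Gamma_b=A^*A$ and $h_b$ is the kernel of $AA^*$, so they have the same non-zero eigenvalues. Both converge in Hilbert--Schmidt norm, so the same is true of $R$ and $h$. Since $v$ is bounded, (\ref{red}) proves (\ref{chaos}).

\noindent(iii) The limit (\ref{normal}).

Let $V$ be slowly varying and unbounded. With $b=b_n$, write $\sigma=\sigma_b$, $\lambda=\|\Gamma_b\|_{\mathrm{op}}$ and $\kappa=\E\|L_X\|_{\le b}^4$. Lemmas \ref{cov} and \ref{approx} give
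\[
\sigma\asymp v\to\infty,\qquad\lambda=o(\sigma),\qquad\kappa=o(n\sigma^2).
\]
Let $S_k=\sum_{k'<k}L_{k'}$ and $U_k=\ip{L_k}{S_k}_{\le b}$. The $U_k$ are martingale differences and $T_{n,b}=(2/n)\sum_kU_k$. The conditional variance of $U_k$ is $\ip{\Gamma_bS_k}{S_k}_{\le b}$. It has mean $(k-1)\sigma^2$, and its variance is at most
\[
n\lambda^2\kappa+2n^2\,\mathrm{tr}\,\Gamma_b^4\le n\lambda^2\kappa+2n^2\lambda^2\sigma^2=o(n^2\sigma^4).
\]
So the conditional variances sum to $(1+o_P(1))n^2\sigma^2/2$. Conditioning on $L_k$ gives $\E U_k^4\le n\kappa^2+3n^2\lambda^2\kappa$, and so $\sum_k\E U_k^4=o(n^4\sigma^4)$.

A martingale array whose conditional variances sum to one in probability, and whose fourth moments sum to $o(1)$, is asymptotically standard normal (Hall and Heyde, 1980, Corollary 3.1). Hence $T_{n,b}/(\sqrt2\sigma)\toD\mathcal N(0,1)$, and (\ref{red}) proves (\ref{normal}). Parts (ii) and (iii) show that (b) implies (a).

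\noindent(iv) A first tail bound under (a).

Suppose $(n\Q_n-c_n)/a_n\toD Z$ with $0<\Var\,Z<\infty$. Since
\[
n^d\xi_n=\sum_{k_1,\dots,k_d}\big(\Psi_{X^{k_1}}-\Psi_{(X_1^{k_1},\dots,X_d^{k_d})}\big),
\]
Lemma \ref{growth} applies to $F_n=n^{2d}\Q_n$ with $m=2d$ and $\beta_n=n^{2d-1}a_n$. It gives $na_n=O(n^{8/5})$ along a geometric sequence, so $(n^2\Q_n-nc_n)/n^{8/5}$ is tight along it. For a large fixed $A$, Lemma \ref{jump} then forces $nG(An^{8/5})<1$ along this sequence. By monotonicity,
\begin{equation}\label{apriori}
G(r)=O(r^{-5/8}),\qquad\textrm{that is,}\qquad\ell(r)=O(r^{3/8}).
\end{equation}

\noindent(v) Condition (a) implies (b).

Suppose that (b) fails. Then there are $\delta>0$ and a sequence of points $x\to\infty$ with $\ell(x)^2\ge\delta V(x)$. Limits in this part are taken along this sequence, and constants may depend on $\delta$ and on the law of $Z$.

By (\ref{apriori}), $\ell(r)r^{-2/5}$ is bounded on $[x,\infty)$. Choose $b\ge x$ at which it is at least half its supremum, and put $v=\ell(b)$. Then $\ell(r)\le2v(r/b)^{2/5}$ for $r\ge x$. It follows that
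\[
V(b)\le\frac{\ell(x)^2}\delta+\int_x^b\ell(r)^2\,\frac{dr}r\le(4/\delta+5)v^2.
\]
In particular $v\ge c$. By (\ref{ellV}), we also have $\ell(r)\le Cv\max(1,r/b)^{2/5}$ for all $r$.

Fix $K\ge2$, and let $n=\lceil1/(KG(b))\rceil$ and $b'=nv$. Then $n\to\infty$ and $b'/b=nG(b)\to1/K$. Eventually $1\le b'\le b$, so $\bar\ell(b')\le Cv$ and $\sigma_{b'}\le Cv$, with $C$ independent of $K$. By (\ref{apriori}), $\log b=O(\log n)$, so (\ref{tau}) gives $\tau_{b'}/\sqrt n=o(v)$. Lemma \ref{approx} at $b'$ yields
\[
\limsup\E\big|(n\Q_n-\tau_{b'})/v\big|^{1/2}\le C,
\]
again with $C$ independent of $K$.

Let $\Q_n'$ be an independent copy of $\Q_n$. Since $Z$ is non-degenerate, $\liminf\Pb(n|\Q_n-\Q_n'|>ca_n)\ge c$. Comparing this with the last display gives $\limsup a_n/v\le C$, with $C$ independent of $K$.

On the other hand, Lemma \ref{jump} at $r=b$ gives
\[
\liminf\Pb(|n\Q_n-c_n|\ge cb/n)\ge cK^{-2},
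\]
and $b/(nv)\to K$. By the portmanteau theorem, $\Pb(|Z|\ge cK)\ge cK^{-2}$ for every $K\ge2$, with $c$ independent of $K$. This contradicts $\E Z^2<\infty$.

\noindent(vi) Tightness.

If $V(\infty)<\infty$, tightness follows from (\ref{chaos}). Suppose $V(\infty)=\infty$. By (\ref{good}), for each $r\ge r_0$ there is a component $j$ with $\Pb(\ip{D_1}{D_2}\ge cr)\ge cG(r)^2$. Summing over $j$ and integrating against $r\,dr$, we find one $j$ with $\E\ip{D_1}{D_2}^2=\infty$. For this $j$, the strong law for U-statistics, applied to truncated kernels, gives
\[
n^{-2}s_n^2\to\infty\quad\textrm{almost surely},\qquad s_n^2=\sum_{k<k'\le n/2}\ip{D_k}{D_{k'}}^2.
\]

Given the sample, $f=g(\varepsilon)-nc_n$ from (\ref{swap}) is a polynomial of degree two in independent signs, with $\E_\varepsilon f^2\ge4s_n^2$. Bonami's inequality for such polynomials states that $\E_\varepsilon f^4\le81(\E_\varepsilon f^2)^2$. The Paley--Zygmund inequality then gives $\Pb_\varepsilon(|f|\ge s_n)\ge1/324$. Hence $\liminf_n\Pb(|n\Q_n-c_n|>A)\ge1/324$ for every $A$, whatever the constants $c_n$.
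\end{proof}

\section*{Theorem \ref{power}}

\begin{proof}
Each $\nu_j$ is homogeneous of degree $-\alpha$ and gives no mass to spheres centered at the origin. For all $r>0$ we have $q_j(r)\le Cr^{-\alpha}$ and $G(r)\le Cr^{-2\alpha}$. Dividing the sample by $b$ divides $\Q_n$ by $b$. By truncation, i.i.d.\ variables $U_k\ge0$ satisfy
\begin{equation}\label{sum}
\sum_{k\le n}U_k=O_P(n^{1/\gamma})\qquad\textrm{if }\Pb(U_1>u)\le Cu^{-\gamma},\quad0<\gamma<1.
\end{equation}

(i) Let $b=n^{1/(2\alpha)}$, so that $n^2\Q_n/b=\|n(P_n-\tP_n)\Psi_{x/b}\|^2$. Three components exceed $\epsilon b$ in norm with probability $o(1/n)$, and each $X_j/b$ tends to zero in probability. Thus $n\Pb(X/b\in\cdot)\to\nu$ weakly on $\{M(x)>\epsilon\}$.

Put $f(x)=\Psi_x\one\{\epsilon<M(x)\le1/\epsilon\}$ and $f_n(x)=f(x/b)$. The map $f$ is bounded and $\nu$-almost everywhere continuous. The number of observations with $M(X^k)>\epsilon b$ has a Poisson limit, and their rescaled conditional law converges weakly. Hence
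\[
n\big(P_nf_n-\E f_n(X)\big)\toD\int f\,d(N-\nu).
\]
The Hoeffding decomposition with respect to the components gives
\[
n^2\,\E\|\tP_nf_n-\E f_n(X)\|^2\le n\sum_j\E\|\E(f_n(X)\mid X_j)\|^2+\E\|f_n(X)\|^2.
\]
For fixed $\epsilon$ this tends to zero. Indeed, $\E\|f_n(X)\|=O(1/n)$, and $\|\E(f_n(X)\mid X_j)\|$ is uniformly $O(\sum_{l\ne j}q_l(\epsilon b))=o(1)$.

By (\ref{avg}), the omitted region $M(x)\le\epsilon b$ contributes a term whose expected squared norm is at most
\[
Cnb^{-1}\E M\one\{M\le\epsilon b\}\le C\epsilon^{1-2\alpha}.
\]
The region $M(x)>b/\epsilon$ contributes a term whose expected norm is at most
\[
Cnb^{-1/2}\E M^{1/2}\one\{M>b/\epsilon\}\le C\epsilon^{2\alpha-1/2}.
\]
Since $\nu(M(x)>r)=cr^{-2\alpha}$, the same bounds hold for the Poisson integral, which therefore converges in probability. Let $\epsilon\to0$.

(ii) We split the range of $r$. By (\ref{lin}) and Lemma \ref{cov}, $\E\|\xi_n\|_{\le n^2}^2\le4\tau_{n^2}/n=O(1)$. By (\ref{mint}) and (\ref{sum}),
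\[
\|P_n\Psi\|_{>n^2}\le Cn^{-2}\sum_kM(X^k)=O_P(1).
\]
Let $e_j=P_ne^{it_j\cdot x_j}-1$, so that $\tP_n\Psi=\sum_{|S|\ge2}\prod_{j\in S}e_j$ by (\ref{Psi}). We have $|e_j|\le\min(2,A_n/r)$, where $A_n=n^{-1}\sum_k|X^k|=O_P(n^3)$. Hence $\|\tP_n\Psi\|_{>n^4}^2\le CA_n^4n^{-12}=O_P(1)$.

On $n^2<r\le n^4$, the $e_j$ are independent, with $|\E e_j|\le Cr^{-1/4}$ and $\Var\,e_j\le Cr^{-1/4}/n\le Cr^{-1/2}$. So $\tP_n\Psi(t)$ has mean $\E\Psi_X(t)$ and variance at most $Cr^{-3/4}/n$. The integral of this variance over the range is $O(1)$. Altogether,
\[
\sqrt{\Q_n}=\Big(\int_{n^2}^{n^4}\!\!\int|\E\Psi_X(\theta/r)|^2\,\mu(d\theta)\,dr\Big)^{1/2}+O_P(1).
\]
The tail assumption gives $r^{1/4}(\phi_j(\theta_j/r)-1)\to\psi_j(\theta)$ boundedly, since the values $|X_j|\le\epsilon r$ contribute at most $C\epsilon^{3/4}$. Thus $r^{1/2}\E\Psi_X(\theta/r)\to\sum_{j<l}\psi_j(\theta)\psi_l(\theta)$ boundedly, and the limit follows.

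Each $\psi_j$ is continuous, homogeneous and not identically zero. So $\sum_{j<l}\psi_j\psi_l$ is non-zero near some point $(\theta_1,\theta_2,0,\dots,0)$ of the sphere, and the limit is positive.

(iii) Let $b=n^{1/\alpha}$ and $\Lambda_{j,n}(t)=\sum_k(e^{it_j\cdot X_j^k/b}-1)$. By (\ref{Psi}),
\[
\frac{n^4\Q_n}b=\Big\|n\sum_k\Psi_{X^k/b}-\sum_{|S|\ge2}n^{2-|S|}\prod_{j\in S}\Lambda_{j,n}\Big\|^2.
\]
By Lemma \ref{env} and (\ref{sum}), the first term has norm $O_P(n^{1-1/(4\alpha)})=o_P(1)$.

Fix $\beta\in(\alpha,1/4)$, and put $\omega(t)=\min(|t|^\beta,|t|)$ and $\|f\|_*=\sup_{t\ne0}|f(t)|/\omega(t)$. Then
\[
\|e^{it_j\cdot y}-e^{it_j\cdot y'}\|_*\le2(|y-y'|^\beta+|y-y'|).
\]
For $\epsilon<1$, the points of norm at most $\epsilon$ therefore contribute at most $C\epsilon^{\beta-\alpha}$ in expected $\|\cdot\|_*$ norm, both to $\Lambda_{j,n}$ and to $\Lambda_j$. The remaining points $X_j^k/b$ converge in law to those of $N_j$. So $\Lambda_{j,n}\toD\Lambda_j$ in $\|\cdot\|_*$, jointly in $j$ by independence.

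Since $4\beta<1$, both $\omega$ and $\omega^2$ belong to $\mathcal L_2(w_1)$, and $\|fg\|\le C\|f\|_*\|g\|_*$. Hence the terms with $|S|=2$ converge in law to $\sum_{j<l}\Lambda_j\Lambda_l$, which has finite norm. When $\max_j\|\Lambda_{j,n}\|_*\le A$, each term with $|S|\ge3$ is bounded by $CA^2\omega^2\min(1,A\omega/n)$. The norm of this bound tends to zero by dominated convergence. This proves (iii).

It remains to check non-degeneracy. By (\ref{pos}), $\|\Psi_x\|^2\ge cM(x)$ if $x$ has only two non-zero components. In (i), with positive probability $N$ has exactly one point $x$ with $M(x)>1$. In (iii), with positive probability $N_1$ and $N_2$ each have exactly one point outside the unit ball and the other $N_j$ have none; let $x$ be formed from these two points. On these events, the function inside the norm is $\Psi_x$ plus a remainder whose norm is bounded in terms of the other points. Those points are independent of $x$, and $M(x)$ is unbounded. So both limits are unbounded random variables.
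\end{proof}

\end{document}
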